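# Exact Minimum Error Rates for Probabilistically Differentially Private Queries in Discrete Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query with answers in $\{0,\dots,n\}$ can be privatized by adding noise modulo $n+1$. We seek the noise of least error rate under $(\epsilon,\delta)$-probabilistic differential privacy when neighboring answers differ by $1,\dots,m$. Writing $n=bm+r$ with $0\le r<m$, Kadam et al. stated a staircase solution for $b+r<m$. We show that their solution is not optimal in general. We determine the optimum for all $b$, $m$ and $\delta$ whenever $e^\epsilon\ge r+2$. It is built from an explicit staircase with holes, which need not be monotone. The threshold $r+2$ cannot be lowered for any $r$, and below it the problem contains the sparse ruler problem. We also give exact solutions on the integers, including two-sided neighborhoods, and bounds for every $\epsilon$. When all neighbors must share one exceptional set, we solve the problem for all parameters.

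**Keywords:** Differential Privacy; Optimum Noise Mechanism; Discrete Queries; Error Rate; Sparse Rulers

## 1 Introduction

Differential Privacy (DP) [2] limits what a published answer reveals about one record. Many answers, such as a count, a category or an hour of the day, lie in a finite set. Adding noise modulo the size of that set keeps the response valid, and the probability of a wrong response is then a natural cost.

Probabilistic DP (PDP) [3] requires the privacy loss to exceed $\epsilon$ with probability at most $\delta$. This constraint is not convex. A noise value that breaks a likelihood ratio bound is charged its whole probability, so the designer must choose which bounds to break. This paper determines the best choice.

### 1.1 Literature review

For $\delta=0$, geometric noise is optimal for counts [4], and staircase noise is optimal at larger sensitivities [5, 6]. For $(\epsilon,\delta)$-DP, nearly optimal integer noise is given in [7], truncation of the tails is analyzed in [8], and converging numerical bounds are developed in [9]. At sensitivity one, the optimal integer noise is identified in [10], and the least error probability on a finite range is found in [11]. None of these works treats PDP with $\delta>0$.

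The closest work is by Kadam, Scaglione, Ravi, Peisert, Lunghino and Shumavon [1]. They pose the PDP problem as a mixed integer linear program (MILP) and give formulas for a single shift and for the bounded difference (BD) neighborhood. Their BD result [1, Theorem 3] assumes $b+r<m$ and describes monotone staircases. We know of no later solution of the BD problem.

We borrow the staircase shape from [5, 6] and the idea of truncation from [8]. Following the constraints along multiples of one shift is the method that [1] uses for a single shift. The new step is to break these chains at different depths, in an order that keeps every other shift within budget.

### 1.2 Paper contributions

- **Exact BD solution.** Theorem 1 gives the least error rate and an optimal probability mass function (PMF) for $e^\epsilon\ge r+2$, without the hypothesis $b+r<m$. It corrects [1, Theorem 3]. For every $\epsilon\ge\ln2$, the formula gives the probability of a correct answer within a factor $1+re^{-(b+1)\epsilon}$.
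- **Sharp threshold.** Theorem 2 shows that $r+2$ is the best threshold for this formula. An exact solution for all $\epsilon$ would determine the fewest marks on a complete ruler of each length. We do not obtain such a solution.
- **Unbounded and two-sided queries.** Theorem 3 solves the problem on $\mathbb Z$ for $e^\epsilon\ge2$, and for the shifts $\pm1,\dots,\pm m$ when $e^\epsilon\ge1+\sqrt2$. For every $\epsilon$, it is exact at infinitely many $\delta$.
- **Common exceptional set.** Theorem 4 solves this variant of PDP for all $n,m,\epsilon,\delta$.

### 1.3 Notation

We write $[n]=\{0,\dots,n\}$ and $[n]_+=\{1,\dots,n\}$. Intervals of indices are intervals of integers. Throughout, $\epsilon>0$, $0\le\delta\le1$, $1\le m\le n$, and

$$n=bm+r\quad(0\le r<m),\qquad \lambda=e^{-\epsilon},\qquad E=e^\epsilon-1 .$$

Thus $\sum_{j\ge1}\lambda^j=1/E$. Our $m$ is the $\bar\mu$ of [1]. We set $\delta/0=\infty$ and $\lambda^\infty=0$.

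## 2 Preliminaries

The response to a query with answer $q$ is $q+\eta \bmod (n+1)$, where $\eta$ has PMF $f$. The error rate is $\rho=1-f(0)$.

For a function $g\ge0$, say that $\eta$ *violates* the shift $\mu$ if $g(\eta)>e^\epsilon g(\eta+\mu)$. Let $\Lambda_\mu(g)$ be the sum of $g$ over these points.

**Definition 1 (PDP for the BD neighborhood [1]).** The noise $f$ is $(\epsilon,\delta)$-PDP if

$$\Lambda(f):=\max_{\mu\in[m]_+}\Lambda_\mu(f)\le\delta .$$

Let $p^\star(\delta)$ be the largest $f(0)$ under this constraint, so that $\rho^\star=1-p^\star(\delta)$. The maximum exists because $\Lambda$ is lower semicontinuous.

The first lemma lets us work with unnormalized functions.

**Lemma 1.** Suppose $g\ge0$, $g(0)=1$, $\sum g\le Z$ and $\Lambda(g)\le D$. Put $p=\min\{1/Z,\delta/D\}$. For some $t\ge0$, the function $f=\max\{pg,t\}$ is an $(\epsilon,\delta)$-PDP noise PMF with $f(0)\ge p$.

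*Proof.* By continuity we can choose $t$ so that $\sum f=1$. If $\eta$ violates $\mu$ for $f$, then $f(\eta)>t$. Hence $f(\eta)=pg(\eta)>e^\epsilon pg(\eta+\mu)$, and $\eta$ also violates $\mu$ for $g$. Therefore $\Lambda(f)\le pD\le\delta$. ∎

Taking $g$ to be the indicator of $0$ gives $p^\star(\delta)\ge\delta$.

## 3 Optimal Additive Noise

### 3.1 Punctured Staircases

Arrange $1,\dots,n$ in rows of length $m$. The point $(j,i)$, in row $j$ and column $i\in[m]_+$, is $\eta=(j-1)m+i$. Columns $1,\dots,r$ are *long*, with height $h_i=b+1$. The others are *short*, with height $h_i=b$.

**Definition 2 (Punctured staircase).** Given integers $1\le k_i\le h_i$, let

$$g_k(0)=1,\qquad g_k(j,i)=\begin{cases}\lambda^j,&j\le k_i,\\0,&j>k_i.\end{cases}$$

The zeros of $g_k$ are *holes*. Column $i$ is *cut at level $k_i$* if $k_i<h_i$. The *cost* $D_k$ is the sum of $\lambda^{k_i}$ over the cut columns.

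The total mass is

$$Z_k=1+\frac{m-\sum_{i=1}^m\lambda^{k_i}}{E}.\tag{1}$$

**Lemma 2.** Let $f$ be $(\epsilon,\delta)$-PDP with $f(0)>\delta$, and put $g=f/f(0)$. Then $g\ge g_k$ for some $k$ with $D_k\le\Lambda_m(g)$.

*Proof.* Since $f(0)>\delta$, the point $0$ violates no shift. So $g\ge\lambda$ on row 1. Let $k_i$ be the first $j<h_i$ for which $(j,i)$ violates the shift $m$, and let $k_i=h_i$ if there is none. Then $g(j,i)\ge\lambda^j$ for $j\le k_i$. In the cut columns, the points $(k_i,i)$ are distinct and all violate $m$. ∎

We must also control the shifts $m-u$ for $0\le u<m$. Let $C_j$ be the set of columns cut at level $j$, and let $H_j=\bigcup_{l<j}C_l$. With $\oplus$ denoting addition of column indices modulo $m$, define

$$\partial_u(H)=|\{i\in H: i\oplus u\notin H\}|,\qquad F_j=\{i\in C_j: i+u>m\text{ or }i+u\in H_j\}.$$

Call $g_k$ *sorted* if every $H_j$ is a final segment of $[m]_+$.

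**Lemma 3.** At most $|C_j|-|F_j|+\partial_u(H_j)$ points of row $j$ violate $m-u$ for $g_k$, with equality if $j<b$. Consequently,

$$\Lambda_{m-u}(g_k)\le D_k+\sum_j\lambda^j\Big(\frac{\partial_u(C_j)}{E}-|F_j|\Big).\tag{2}$$

If $g_k$ is sorted, then

$$\Lambda_{m-u}(g_k)\le D_k+\Big(\frac1E-1\Big)A_u,\qquad A_u:=\sum_j\lambda^j\min\{u,|C_j|\}.\tag{3}$$

*Proof.* See Appendix A. ∎

### 3.2 Analytical Solutions

#### 3.2.1 The BD neighborhood

The optimum is described by the number $c_j$ of cuts at each level $j$. Let

$$\mathcal C=\{c\in\mathbb Z_{\ge0}^{\,b}:\ |c|:=c_1+\dots+c_b\le m,\ \ c_b\le r\}.$$

Call $c$ *dense* if every entry after its first nonzero entry is at least $m-r$. The zero vector counts as dense. Put

$$x(c)=\begin{cases}\min\{r,|c|\},&c\text{ dense},\\ \min\{r,|c|-1\},&\text{otherwise.}\end{cases}$$

Define a punctured staircase $g^c$ as follows. List the $|c|$ cuts by increasing level. Give the first $|c|-x(c)$ of them to columns $m,m-1,\dots$, and the remaining $x(c)$ to columns $r,r-1,\dots$. This is possible because $|c|-x(c)\le m-r$ and $c_b\le x(c)\le r$.

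The cost and mass of $g^c$ are

$$D(c)=\sum_{j=1}^bc_j\lambda^j,\qquad Z(c)=Z_0-\sum_{j=1}^bc_jw_j-x(c)\lambda^{b+1},\tag{4}$$

where

$$Z_0=1+m\sum_{j=1}^b\lambda^j+r\lambda^{b+1},\qquad w_j=\sum_{l=j+1}^b\lambda^l .$$

**Theorem 1.** Let

$$U(\delta)=\max\Big\{\delta,\ \max_{c\in\mathcal C}\min\Big\{\frac1{Z(c)},\frac{\delta}{D(c)}\Big\}\Big\}.$$

The following hold for all $n$, $m$ and $\delta$.

**(a)** For every $\epsilon>0$, $p^\star(\delta)\le U(\delta)$.

**(b)** If $e^\epsilon\ge r+2$, then $\rho^\star=1-U(\delta)$. An optimal PMF is $f^\star=\max\{U(\delta)g,t\}$, with $t$ chosen to normalize it. Here $g$ is the indicator of $0$ if $U(\delta)=\delta$, and otherwise $g=g^c$ for a maximizing $c$.

**(c)** If $e^\epsilon\ge2$, then $p^\star(\delta)\ge U(\delta)/(1+r\lambda^{b+1})$.

*Proof.* See Appendix B. ∎

For larger $\epsilon$ the maximization can be carried out explicitly.

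**Corollary 1.** Let $e^\epsilon\ge m+1$. List $\mathcal C$ in increasing lexicographic order as $c^0,\dots,c^K$. Put $D^i=D(c^i)$, $Z^i=Z(c^i)$ and $D^{K+1}=Z^{K+1}=1$. For $i\in[K]$,

$$1-\rho^\star=\begin{cases}1/Z^i,& D^i/Z^i\le\delta\le D^{i+1}/Z^i,\\ \delta/D^{i+1},& D^{i+1}/Z^i\le\delta\le D^{i+1}/Z^{i+1}.\end{cases}$$

If $r=0$, this curve has exactly $\binom{m+b-1}{m}$ flat regions.

*Proof.* Let $c$ follow $c'$, with first difference at index $j$. Then

$$D(c)-D(c')\ge\lambda^j(1-m\lambda)>0,\qquad D(c)\le m\lambda<1 .$$

If $j<b$, then

$$Z(c')-Z(c)\ge w_j-m(w_{j+1}+\lambda^{b+1})=(1-m\lambda)w_j>0 .$$

If $j=b$, then $|c|>|c'|$, so $x(c)\ge x(c')$ and $Z(c)\le Z(c')$. Thus $D^i$ increases and $Z^i$ does not, and Theorem 1(b) gives the formula. If $r=0$, then $j<b$ always, so each element of $\mathcal C$ gives its own flat region. ∎

**Remark 1.** In [1, Theorem 3] the first flat region, at height $f^\star(0)=1/Z_0$, ends at $\delta=\lambda^{b-1}/Z_0$. Suppose $b\ge2$ and $r\ge1$, for example $n=9$ and $m=4$, which satisfy $b+r<m$. A single hole at $\eta=n$ has $\Lambda\le\lambda^b$. By Lemma 1, $p^\star(\delta)>1/Z_0$ as soon as $\delta>\lambda^b/Z_0$. So that theorem does not give the PDP optimum in this case, for any $\epsilon$.

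The cause appears to be that the MILP of [1] has one binary variable per noise value. Read literally, it makes a flagged value drop under all shifts at once, which the definition of PDP does not require.

#### 3.2.2 Below the threshold

A *complete ruler* of length $r$ is a set $T\subseteq[r]$ of *marks* such that each of $1,\dots,r$ is a difference of two marks. Minimizing the number of marks is the classical sparse ruler problem [12, 13].

**Theorem 2.** Let $e^\epsilon$ be transcendental.

**(a)** Let $r\ge0$, $m=2r+2$ and $e^\epsilon<r+2$. For every sufficiently large $b$, there is a $\delta$ with $p^\star(\delta)<U(\delta)$.

**(b)** Let $m=2r+1$, and let $\nu$ be an integer with $2\le\nu\le r+1$ and $\nu<e^\epsilon<\nu+1$. Put $c=(\nu,0,\dots,0)$ and $\delta=D(c)/Z(c)$. For every sufficiently large $b$, we have $p^\star(\delta)=U(\delta)$ if and only if there is a complete ruler of length $r$ with $\nu$ marks.

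*Proof.* See Appendix C. ∎

Transcendental numbers are dense, so no smaller function of $r$ can replace $r+2$ in Theorem 1(b).

#### 3.2.3 Optimal error rates on the integers

Now let the noise take values in $\mathbb Z$, with ordinary addition. Put $\sigma=1$ for the shifts $1,\dots,m$. Put $\sigma=2$ for the shifts $\pm1,\dots,\pm m$, which is the usual model of an integer query of sensitivity $m$. Let $p^\star_\infty(\delta)$ be the supremum of $f(0)$ over PDP noise. Define

$$\bar p=\frac{E+\sigma\delta}{E+\sigma m},\qquad s^\star=\frac{\delta}{\bar p},\qquad P(s)=\frac{E}{E+\sigma(m-s)},$$

$$\mathcal S=\Big\{\sum_{i=1}^m\lambda^{k_i}:\ k_i\in\{1,2,\dots,\infty\}\Big\}.$$

The set $\mathcal S$ is compact. Let $\mathcal S_0\subset\mathcal S$ consist of the sums whose exponents are finite and differ by at most one.

**Theorem 3.** If $\delta\ge\bar p$, then $p^\star_\infty(\delta)=\delta$. Suppose $0<\delta<\bar p$.

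**(a)** Let $s^-$ be the largest element of $\mathcal S$ with $s^-\le s^\star$. Let $s^+$ be the smallest element of $\mathcal S\cup\{1\}$ with $s^+\ge s^\star$. If $\sigma=1$ and $e^\epsilon\ge2$, or if $\sigma=2$ and $e^\epsilon\ge1+\sqrt2$, then

$$p^\star_\infty(\delta)=\max\{P(s^-),\ \delta/s^+\}.$$

**(b)** For every $\epsilon>0$,

$$\frac{\bar p}{1+\sigma\delta/m}\le p^\star_\infty(\delta)\le\bar p ,$$

with equality on the right whenever $s^\star\in\mathcal S_0$.

**Corollary 2.** Consider noise modulo $n+1$ with either set of shifts, and let $\beta=\lfloor n/(\sigma m)\rfloor\ge1$. For every $\epsilon>0$ and $0<\delta<\bar p$, the largest $f(0)$ lies between $\bar p/(1+\sigma\delta/m)$ and $\bar p/(1-\lambda^\beta)$.

*Proof.* Both results are proved in Appendix D. ∎

#### 3.2.4 A common exceptional set

Return to noise modulo $n+1$ and shifts in $[m]_+$. A stricter form of PDP, in the spirit of [3], charges all violations to one budget. Let $\Lambda^\cup(g)$ be the mass of the points that violate at least one shift. Let $p^\cup(\delta)$ be the largest $f(0)$ subject to $\Lambda^\cup(f)\le\delta$. In this variant, monotone staircases suffice.

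Let $\mathcal A$ be the set of integer step lengths $a=(a_1,\dots,a_K)$ with $a_1=m$, $1\le a_j\le m$ and $\sum a_j\le n$. Put $a_{K+1}=0$ and $R_j=a_1+\dots+a_j$, with $R_0=0$. The staircase $\gamma_a$ equals $1$ at $0$, equals $\lambda^j$ on $(R_{j-1},R_j]$, and vanishes beyond $R_K$.

**Theorem 4.** For all $n,m,\epsilon,\delta$,

$$p^\cup(\delta)=\max\Big\{\delta,\ \max_{a\in\mathcal A}\min\Big\{\frac1{1+\sum_ja_j\lambda^j},\frac{\delta}{D^\cup(a)}\Big\}\Big\},$$

where

$$D^\cup(a)=\sum_{j\in[K]_+:\ R_{j+1}<n}\lambda^j\min\{a_j,\ m-a_{j+1}\}.$$

An optimal PMF is obtained as in Lemma 1 from a maximizing $\gamma_a$, or from the indicator of $0$.

*Proof.* See Appendix E. ∎

The single hole in Remark 1 has $\Lambda^\cup\le m\lambda^b$. When $e^\epsilon>m$, it therefore improves on [1, Theorem 3] under this stricter definition too.

## 4 Numerical Results

Table 1 of [1] reports values for $n=8$, $m=3$ and $\epsilon=1.5$. Here $b=r=2$ and $e^\epsilon>4$, so Corollary 1 applies. The flat regions are listed below. The vector $(1,2)$ is omitted because it has the same mass as $(1,1)$.

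| $c$ | Holes | Region starts at $\delta$ | $f^\star(0)$ |
|---|---|---|---|
| $(0,0)$ | none | 0 | 0.5432 |
| $(0,1)$ | 8 | 0.0272 | 0.5465 |
| $(0,2)$ | 7, 8 | 0.0547 | 0.5498 |
| $(1,0)$ | 6 | 0.1246 | 0.5583 |
| $(1,1)$ | 5, 7, 8 | 0.1543 | 0.5653 |
| $(2,0)$ | 5, 6, 8 | 0.2579 | 0.5779 |
| $(2,1)$ | 5, 6, 7, 8 | 0.2885 | 0.5817 |
| $(3,0)$ | 4, 5, 6, 7, 8 | 0.4010 | 0.5990 |

At $\delta=0.1212$ and $\delta=0.1522$, the values in [1] are $0.5432$ and $0.5575$, while the optima are $0.5498$ and $0.5583$. The first improvement over $\delta=0$ comes at $\delta\approx0.027$ instead of $0.121$.

The shape of the curve also changes. For $n=50$, $m=10$ and $e^\epsilon\ge11$, it has $1001$ flat regions, where [1, Theorem 3] describes $11$.

## 5 Conclusions and Future Work

For $e^\epsilon\ge r+2$, the least error rate for the BD neighborhood is attained by cutting the residue classes of a staircase at different levels. The same method gives exact results on the integers. With a common exceptional set, monotone staircases with variable step lengths are optimal for all parameters.

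We have only bounds below the stated thresholds and for two-sided shifts on a finite cycle. By Theorem 2, a full solution of the finite BD problem must include the sparse ruler problem. Other costs, such as mean squared error, also remain to be treated.

## Appendix

### A Proof of Lemma 3

A shift that wraps around lands in $\{0,\dots,m-1\}$, where $g_k\ge\lambda$, so it causes no violation. Any other shift moves down by at most one row. Hence $\eta$ violates $\mu$ exactly when $\eta$ is not a hole and $\eta+\mu\le n$ is a hole.

Let $\mu=m-u$. The point $(j,i\oplus u)$ moves to $(j+1,i)$ if $i+u\le m$, and to $(j,i)$ otherwise. So it can violate $\mu$ only in two cases:

- $i\in H_j$ and $i\oplus u\notin H_j$;
- $i\in C_j\setminus F_j$.

If $j<b$, all the points involved exist, and each case does give a violation. This proves the count.

Since $\partial_u$ is subadditive under unions,

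$$\sum_j\lambda^j\partial_u(H_j)\le\sum_l\partial_u(C_l)\sum_{j>l}\lambda^j\le\frac1E\sum_l\lambda^l\partial_u(C_l).$$

This gives (2). In the sorted case, $C_j$ is an interval directly before the final segment $H_j$. Only its last $\min\{u,|C_j|\}$ elements can leave it under $\oplus u$, and these elements belong to $F_j$. This gives (3). ∎

### B Proof of Theorem 1

**Part (a).** Let $f$ be PDP with $f(0)>\delta$. Put $g=f/f(0)$, which has mass $Z=1/f(0)$. Since $\Lambda(g)\le\delta/f(0)$, it suffices to find $c\in\mathcal C$ with

$$Z(c)\le Z\quad\text{and}\quad D(c)\le\Lambda(g).\tag{5}$$

Take $g_k\le g$ from Lemma 2. Put $c_j=|C_j|$, and let $x$ be the number of long columns that are cut. Then $c\in\mathcal C$, $D(c)=D_k$ and

$$Z(c)=Z_k+(x-x(c))\lambda^{b+1}.$$

If $Z(c)\le Z$, then (5) holds. Assume therefore that $Z_k\le Z<Z(c)$.

Then $x(c)<x\le\min\{r,|c|\}$. It follows that $c$ is not dense, that $x=|c|\le r$, and that $Z(c)=Z_k+\lambda^{b+1}$. In particular, every cut column is long. Also $\sum(g-g_k)<\lambda^{b+1}$, so $g<\lambda^{b+1}$ on every hole of $g_k$.

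We claim that

$$\Lambda(g)\ge D(c)+\lambda^b.\tag{6}$$

Let $1\le u\le m-r$ and $j\le b$. A point of row $j$ whose column lies in $(H_{j+1}+u)\setminus H_j$ is not a hole, and the shift $m-u$ takes it to a hole. Since $g\ge\lambda^j\ge\lambda^b$ at that point, it violates $m-u$ for $g$. There are at least $|H_{j+1}|-|H_j|=c_j$ such columns. There are at least $c_j+1$ unless $H_j\subseteq H_{j+1}+u$.

As $c$ is not dense, some $j\le b$ has $H_j\ne\emptyset$ and $c_j<m-r$. Let $i=\min H_j$. The $m-r$ integers $i-1,\dots,i-(m-r)$ lie outside $H_j$ and cannot all lie in $C_j$. Thus $i-u\notin H_{j+1}$ for some $u\in[m-r]_+$. For this $u$ we get $\Lambda_{m-u}(g)\ge D(c)+\lambda^j$, which proves (6).

Obtain $c'$ from $c$ by adding one to $c_b$. We have $|c'|\le r+1\le m$. Since $c$ is not dense, it has a nonzero entry before index $b$, so $c'_b\le|c|\le r$. Hence $c'\in\mathcal C$.

Now $x(c')\ge|c|=x$ and $w_b=0$, so $Z(c')\le Z_k\le Z$. By (6), $D(c')\le\Lambda(g)$. Thus $c'$ satisfies (5).

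**Part (b).** Here $E\ge r+1$. By Lemma 1 and part (a), it suffices to prove $\Lambda_{m-u}(g^c)\le D(c)$ for all $c\in\mathcal C$ and $0\le u<m$. If $u=0$ or $c=0$, this follows from (2). Otherwise let $j_0$ be the least level of a cut.

*Case 1: some short column is cut.* By construction, column $m$ is cut at level $j_0$. Let $S_j$ be the set of short columns in $C_j$, and put $v_j=\min\{u,|S_j|\}$.

When $S_j$ is nonempty, it is an interval, and every column to its right belongs to $H_j$. Therefore

$$|F_j|\ge v_j,\qquad \partial_u(C_j)\le v_j+|C_j\setminus S_j|.$$

At most $r$ long columns are cut, and $v_{j_0}\ge1$. So (2) gives

$$\Lambda_{m-u}(g^c)-D(c)\le\Big(\frac1E-1\Big)\sum_j\lambda^jv_j+\frac{r\lambda^{j_0}}E\le\lambda^{j_0}\Big(\frac{r+1}{E}-1\Big)\le0 .$$

*Case 2: only long columns are cut.* Then $x(c)=|c|$, so $c$ is dense. Column $r$ is cut at level $j_0$.

If $u>m-r$, then $r\in F_{j_0}$, and the sum in (2) is at most $\lambda^{j_0}(r/E-1)<0$.

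If $u\le m-r$, every hole is reached from the preceding row. So row $b+1$ has no violations, and those in row $j\le b$ are in the columns $(H_{j+1}+u)\setminus H_j$. For $j\le j_0$ the set $H_j$ is empty. For $j>j_0$, both $H_j$ and $H_{j+1}$ are final segments of $[r]_+$, and their sizes differ by $c_j\ge m-r\ge u$. In both cases $H_j\subseteq H_{j+1}+u$. Row $j$ thus has exactly $c_j$ violations, and $\Lambda_{m-u}(g^c)=D(c)$.

**Part (c).** Given $c\in\mathcal C$, discard its cuts at level $b$. Give the other cuts, by increasing level, to columns $m,m-1,\dots$. The resulting staircase is sorted, so it has $\Lambda\le D(c)$ by (3).

It has the same mass as $g^c$ in each of the first $b$ rows. Its total mass is therefore at most $Z(c)+r\lambda^{b+1}\le Z(c)(1+r\lambda^{b+1})$. Apply Lemma 1. ∎

### C Proof of Theorem 2

In part (a), put $\nu=r+1$ and fix a level $\ell\ge1$ with $\nu\lambda^\ell<1$. In part (b), put $\ell=1$. In both parts $\nu<m$ and $d:=\nu\lambda^\ell<1$.

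Let $b>\ell+1$, and let $c$ have the single nonzero entry $c_\ell=\nu$. This vector is not dense, so $x(c)=\nu-1$. Put $Z=Z(c)$ and $\delta=d/Z$.

**Step 1: the cut levels are forced.** The set $\mathcal S$ of Section 3.2.3 contains no infinite strictly increasing sequence. Indeed, any sequence of exponent vectors has a subsequence along which every exponent is nondecreasing. Hence, for large $b$, the real interval $[d-m\lambda^b,d)$ does not meet $\mathcal S$.

Suppose $Z_k\le Z$ and $D_k\le d$. Comparing $g_k$ with $g^c$ in (1) gives $\sum_i\lambda^{k_i}\ge d$. The uncut columns contribute at most $m\lambda^b$ to this sum, so $D_k\ge d-m\lambda^b$. Since $D_k\in\mathcal S$, we get $D_k=d$. As $\lambda$ is transcendental, $g_k$ has exactly $\nu$ cuts, all at level $\ell$.

In particular, no punctured staircase has both $Z_k<Z$ and $D_k<d$. Since also $\delta<1/Z$, we have $U(\delta)=1/Z$.

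**Step 2: the shape is forced.** Suppose a PDP noise $f$ has $f(0)=1/Z$. Then $g=Zf$ has mass $Z$ and $\Lambda(g)\le d$. Take $g_k\le g$ from Lemma 2. By Step 1, it has a set $T$ of $\nu$ columns cut at level $\ell$, and no other cuts. If $y$ of these columns are short, then $Z_k=Z+(y-1)\lambda^{b+1}$. So $y\le1$.

If $y=0$, then $g\le\lambda^{b+1}$ on the holes. The shift $m-1$ is then violated by the $\nu$ points $(\ell,i+1)$ with $i\in T$, and also by $(\ell+1,\max T+1)$. This contradicts $\Lambda(g)\le d$. Hence $y=1$ and $g=g_k$.

Conversely, any such $g_k$ with $\Lambda(g_k)\le d$ gives a PDP noise $g_k/Z$ that attains $1/Z$.

**Step 3: the remaining condition.** We have $\Lambda_m(g_k)=d$. For $1\le u<m$, the exact row counts in Lemma 3 give, as $b\to\infty$,

$$\Lambda_{m-u}(g_k)=d+\lambda^\ell\Big(\frac{\partial_u(T)}E-|T\cap(m-u,m]|\Big)+O(\lambda^b).$$

If $m\notin T$, the bracket is positive at $u=1$. If $m\in T$, the bracket is never zero, because $E$ is irrational. There are finitely many pairs $(T,u)$.

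So for large $b$, we have $p^\star(\delta)=U(\delta)$ if and only if some $T\subseteq[r]_+\cup\{m\}$ with $m\in T$ and $|T|=\nu$ satisfies

$$\partial_u(T)\le E\,|T\cap(m-u,m]|\qquad\text{for all }1\le u<m.\tag{7}$$

Let $T'\subseteq[r]$ be $T$ with $m$ replaced by $0$.

For part (a), the only candidate is $T'=[r]$. At $u=r+1$, condition (7) reads $r+1\le E$, which is false.

For part (b), we have $\nu-1<E<\nu$. For $u\le r$, condition (7) reads $\partial_u(T)\le\nu-1$. This says that $u$ is a difference of two elements of $T'$ modulo $m$. It is then an ordinary difference, because $2r<m$. So $T'$ is a complete ruler.

Conversely, a complete ruler contains $0$, and its differences cover every nonzero residue modulo $2r+1$. Hence $\partial_u(T)\le\nu-1<E$ for all $u$, and (7) holds. ∎

### D Proofs of Theorem 3 and Corollary 2

Lemmas 2 and 3 hold on a half-line, with the same proofs and with columns of infinite height. Lemma 1 holds on $\mathbb Z$ if the constant $t$ is replaced by $t\lambda^{|\eta|/m}$, which is summable and has no violations. In particular, $p^\star_\infty(\delta)\ge\delta$.

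**Upper bounds.** Let $p=f(0)>\delta$. Apply Lemma 2 to each of the $\sigma$ half-lines, and let $s\in\mathcal S$ be the largest cost obtained. By (1),

$$p\le P(s),\qquad ps\le\delta.\tag{8}$$

These give $p(E+\sigma m)\le E+\sigma\delta$, so $p\le\bar p$. This settles the case $\delta\ge\bar p$ and the upper bound in (b).

If $s\le s^\star$, then (8) gives $p\le P(s^-)$. Otherwise it gives $p\le\delta/s^+$. Since also $\delta\le\delta/s^+$, the upper bound in (a) follows.

**Attainment in (a).** Given $s\in\mathcal S$, take a sorted staircase $g$ of cost $s$. Extend it by zero if $\sigma=1$, and by $g(-\eta)=g(\eta)$ if $\sigma=2$. Its mass is $1/P(s)$. For $\sigma=1$, inequality (3) gives $\Lambda(g)\le s$ when $E\ge1$.

For $\sigma=2$, symmetry lets us consider only positive shifts $\mu=m-u$. We must add to (3) the violations at negative points. Such a point $-(j,i)$ violates $\mu$ only if it is not a hole and moves to a hole on the negative side.

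If $i>\mu$, it moves to $-(j,i-\mu)$, which is not a hole because $g$ is sorted. Otherwise a violation requires $i\notin H_{j-1}$ and $i+u\in H_{j-1}$. The number of such $i$ is at most

$$\min\{u,|H_{j-1}|\}\le\sum_{l\le j-2}\min\{u,|C_l|\}.$$

Summing with weights $\lambda^j$ adds at most $\lambda A_u/E$. Thus

$$\Lambda_{m-u}(g)\le s+\Big(\frac{1+\lambda}{E}-1\Big)A_u .$$

This is at most $s$ when $E\ge1+\lambda$, that is, when $e^\epsilon\ge1+\sqrt2$.

By Lemma 1, $p^\star_\infty(\delta)\ge\min\{P(s),\delta/s\}$ for every $s\in\mathcal S$. The function $P$ increases, and $P(s^\star)=\delta/s^\star=\bar p$. Taking $s=s^-$ gives $P(s^-)$. Taking $s=s^+$ gives $\delta/s^+$, except that for $s^+=1$ we use $p^\star_\infty(\delta)\ge\delta$. This proves (a).

**Lower bound in (b).** For $s\in\mathcal S_0$, the support of the sorted staircase is an interval. Only the last $|\mu|$ points of the support, in the direction of the shift $\mu$, can violate it. The last $m$ points have mass $s$, so $\Lambda(g)\le s$ for every $\epsilon$.

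Hence $p^\star_\infty(\delta)\ge P(s)$ whenever $s\in\mathcal S_0$ and $s\le s^\star$. This proves the equality statement.

Take the largest such $s$. If $s$ has a successor in $\mathcal S_0$, that successor is obtained by multiplying the smallest of the $m$ terms by $e^\epsilon$, so it is at most $s(1+E/m)$. Otherwise $s=m\lambda$, and $s(1+E/m)\ge1>s^\star$. In both cases $s^\star-s\le Es^\star/m$. Therefore

$$\frac1{P(s)}=\frac1{\bar p}+\frac{\sigma(s^\star-s)}E\le\frac1{\bar p}\Big(1+\frac{\sigma\delta}m\Big).$$

**Corollary 2.** Transfer this last staircase to the cycle. For $\sigma=1$, restrict it to $[n]$. For $\sigma=2$, evaluate it at the cyclic distance from $0$. The mass does not increase. The zeros form an arc, possibly empty, and every violation comes from entering that arc. So $\Lambda\le s$ still holds, and Lemma 1 gives the lower bound.

For the upper bound, let $p=f(0)>\delta$. Apply the argument of Lemma 2 to the first $\beta$ rows on each of the $\sigma$ sides of $0$. These sets of points are disjoint. On each side the uncut columns contribute at most $m\lambda^\beta$ to the sum in (1). Hence

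$$p\,\big(E+\sigma m(1-\lambda^\beta)\big)\le E+\sigma\delta ,$$

which implies $p\le\bar p/(1-\lambda^\beta)$. ∎

### E Proof of Theorem 4

A point $\eta$ in step $j$ of $\gamma_a$ violates some shift exactly when $R_{j+1}<n$ and $\eta>R_{j+1}-m$. When $R_{j+1}<n$, there are $\min\{a_j,m-a_{j+1}\}$ such points. So $\Lambda^\cup(\gamma_a)=D^\cup(a)$. The proof of Lemma 1 applies unchanged to $\Lambda^\cup$, and this gives the lower bound.

For the converse, let $\Lambda^\cup(f)\le\delta<f(0)$ and put $g=f/f(0)$. Let $V$ be the set of points that violate some shift, so $0\notin V$. Define

$$R_0=0,\qquad z_j=\max([R_j]\setminus V),\qquad R_{j+1}=\min\{n,z_j+m\}.$$

This sequence is nondecreasing, has $R_1=m$, has increments at most $m$, and is constant once it repeats. Its positive increments therefore form some $a\in\mathcal A$.

Since $z_j\notin V$, induction gives $g\ge\lambda^j$ on $[R_j]$. Thus $g\ge\gamma_a$.

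A point of step $j$ outside $V$ is at most $z_j$. Each of its shifts either lands in $[R_{j+1}]$ or wraps around, so it violates no shift for $\gamma_a$. All violations of $\gamma_a$ therefore lie in $V$. Hence

$$D^\cup(a)\le\sum_{\eta\in V}g(\eta)\le\frac{\delta}{f(0)},\qquad 1+\sum_ja_j\lambda^j\le\frac1{f(0)},$$

which gives the upper bound. ∎

## References

[1] S. Kadam, A. Scaglione, N. Ravi, S. Peisert, B. Lunghino, A. Shumavon. Optimum noise mechanism for differentially private queries in discrete finite sets. arXiv:2111.11661.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, L. Vilhuber. Privacy: theory meets practice on the map. ICDE, 2008.

[4] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. SIAM J. Comput. 41, 2012.

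[5] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[6] J. Soria-Comas, J. Domingo-Ferrer. Optimal data-independent noise for differential privacy. Information Sciences 250, 2013.

[7] Q. Geng, P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. IEEE Trans. Inf. Theory 62, 2016.

[8] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.

[9] A. Selvi, H. Liu, W. Wiesemann. Differential privacy via distributionally robust optimization. arXiv:2304.12681.

[10] J. Awan, A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343.

[11] B. Rassouli, M. Varasteh. Differentially private consistent release of counting queries. arXiv:2607.10952.

[12] J. Leech. On the representation of $1,2,\dots,n$ by differences. J. London Math. Soc. 31, 1956.

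[13] B. Wichmann. A note on restricted difference bases. J. London Math. Soc. 38, 1963.
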